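# The Feature Displacement Formula: feature learning in deep networks beyond infinitesimal steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feature speed formula of Chizat and Netrapalli describes an infinitesimal gradient step in terms of an angle that must be estimated separately. We extend it to finite steps, arbitrary update rules and arbitrary nodes of a computational graph. We then evaluate its terms for wide (leaky) ReLU networks at initialization, with one input and any branch scale $\beta\in(0,1]$. For infinitesimal steps, we obtain the angle exactly at every depth $L$. For ReLU ResNets with $\beta=c/\sqrt L$, it converges as conjectured, but its cosine decays as $1/c$ and not as the conjectured $c^{-1/2}$. For finite steps, our main theorem shows that the first-order predictions for feature rotation and loss decrease are reduced by factors $(1+s)^{-3/5}$ and $(1+s)^{-2/5}$, where $s$ is explicit. The bounds are two-sided and uniform in depth, branch scale and slope, and we identify the sharp constants. In a ReLU MLP, the known learning rate $L^{-3/2}$ therefore moves the features by only $\Theta(L^{-3/5})$, and a displacement of order one requires the rate $L^{-5/6}$.

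## 1 Introduction

Hyper-parameter (HP) scalings for deep neural networks are often derived by asking that one step of gradient descent (GD) change the features by an amount of order one. Chizat and Netrapalli [1] gave a general tool for this purpose. Their *feature speed formula* [1, Thm. 2.1] states that

$$
\|\dot f_v\|_2=\frac{\sum_{\ell\le v}\eta_\ell\|\nabla_\ell\mathcal L\|_2^2}{\cos(\theta_v)\,\|b_v\|_2}.\tag{1}
$$

Here $f_v$ is the feature at layer $v$, $b_v$ is the backward pass, and the $\eta_\ell$ are learning rates (LRs). The *backward-feature angle* (BFA) $\theta_v$ is the angle between $\dot f_v$ and $-b_v$.

Two things separate (1) from the actual change of the features. The angle is unknown, and the step size is sent to zero before the depth grows. We close both gaps for the networks studied in [1]. The second gap turns out to change the exponents. A finite step flips some activations, and each flip destroys part of the alignment built up in earlier layers. Over many layers this loss dominates.

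**Contributions.**

- We give a *feature displacement formula* (Thm. 2.1), valid for any update, any step size and any node. It is an elementary identity that contains (1) and isolates the term that (1) misses.
- In Section 3, we compute the infinite-width BFA exactly, for all depths, layers, LRs, branch scales and leaky ReLU slopes (Thm. 3.1). This covers ReLU ResNets, which were left open in [1], and settles the conjecture of [1, Sec. 5.1].
- In Section 4, we prove our main result, the finite-step law that replaces (1) in these networks (Thm. 4.1). We also give its sharp asymptotic form (Thm. 4.2).
- In Section 5, we determine when the scalings derived from (1) remain valid for a finite step (Prop. 5.1). When they do not, no choice of balanced LRs can rotate the features while keeping them bounded (Prop. 5.2).

**Related work.** The closest work is [1]. It obtains $\cos\theta_v=\Theta(v^{-1/2})$ for ReLU MLPs and $\cos\theta_v=\Theta(1)$ for linear ResNets with $\beta=O(L^{-1/2})$. A footnote in its Section 6 warns that Jacobian discontinuities matter for non-vanishing steps, without quantifying their effect. The MLP estimate rests on the $L^{-3/2}$ law of Jelassi et al. [2], which Wu et al. [3] extend to other architectures. Both works compute the *linearized* update. Related Jacobian and kernel spectra are studied in [4, 5, 6], and correlations between the layers of ReLU ResNets in [7].

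For finite steps, Bhandarkar and Hanin [8] compute the feature kernel after one step in deep *linear* MLPs, for a whole dataset. In the linear MLP case, our recursion gives their coefficient $\ell(\ell+1)(2\ell+1)/6$. Infinite-width training equations are known at fixed depth [9, 10]. Large-depth limits are known for ResNets with branch scale of order $L^{-1/2}$ [11, 12, 13] or smaller [14, 15]. These works treat several training steps. They do not cover nonlinear networks with $\beta^2L\to\infty$, which is where our new exponents appear.

Our passage to infinite width uses the standard Gaussian conditioning technique [16, 17, 9]. The new part is the analysis of the resulting equations uniformly in depth. Two effects entering this analysis are known for pairs of inputs in an untrained network: the contraction of angles by ReLU layers [18, 19, 20] and the decorrelation of gradients [21]. Nearly linear, or *shaped*, activations were introduced to counter such degeneracies [22, 23].

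**Notations.** We write $[a:b]=\{a,\dots,b\}$, $a\wedge b=\min(a,b)$ and $0^0=1$. On $\mathbb R^m$, we set $\langle x,y\rangle_m=x^\top y/m$ and $\|x\|_{\rm rms}^2=\langle x,x\rangle_m$. The relation $a\asymp b$ means $cb\le a\le Cb$ for positive constants $c,C$, and $a\sim b$ means $a/b\to1$. A prime on a feature or a weight denotes its value after the step, and $\delta f=f'-f$.

## 2 The Feature Displacement Formula

Consider a computational graph with a fixed input $f_0$ and

$$
f_\ell=T_\ell(f_{<\ell},w_\ell)\quad(\ell\in[1:L]),\qquad \mathcal L=\mathrm{loss}(f_L).
$$

Each node may depend on all earlier nodes $f_{<\ell}=(f_0,\dots,f_{\ell-1})$. All maps are assumed differentiable at the current point. Using total derivatives, let

$$
b_v=(\partial\mathcal L/\partial f_v)^\top,\qquad b_{\ell,v}=(\partial f_v/\partial f_\ell)^\top b_v\quad(\ell\le v).
$$

Thus $b_{\ell,v}$ is the part of the backward pass at $\ell$ that has travelled through $v$.

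Let $w'$ be any new value of the parameters. Define the local update and the Taylor remainder at node $\ell$ by

$$
u_\ell=T_\ell(f'_{<\ell},w'_\ell)-T_\ell(f'_{<\ell},w_\ell),\qquad
d_\ell=T_\ell(f'_{<\ell},w_\ell)-f_\ell-\sum_{j<\ell}\partial_{f_j}T_\ell\,\delta f_j .
$$

We call $C_{\ell,v}=-b_{\ell,v}^\top u_\ell$ the *contribution* of node $\ell$, and $Q_{\ell,v}=b_{\ell,v}^\top d_\ell$ its *leak*.

**Theorem 2.1 (Feature displacement formula).** *Let $v\in[1:L]$, and let $\vartheta_v$ be the angle between $\delta f_v$ and $-b_v$, chosen arbitrarily if either vector vanishes. Then*

$$
\cos(\vartheta_v)\,\|b_v\|_2\,\|\delta f_v\|_2=\sum_{\ell\le v}\big(C_{\ell,v}-Q_{\ell,v}\big).\tag{2}
$$

*Proof.* By definition, $\delta f_\ell=\sum_{j<\ell}\partial_{f_j}T_\ell\,\delta f_j+u_\ell+d_\ell$. By the chain rule, the solution of this triangular system is $\delta f_v=\sum_{\ell\le v}(\partial f_v/\partial f_\ell)(u_\ell+d_\ell)$. Take the inner product with $-b_v$. ∎

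In a chain, $b_{\ell,v}=b_\ell$. For the GD step $\delta w_\ell=-h\eta_\ell\nabla_\ell\mathcal L$, we then have $C_{\ell,v}=h\eta_\ell\|\nabla_\ell\mathcal L\|_2^2+o(h)$ and $Q_{\ell,v}=o(h)$. Dividing (2) by $h$ and letting $h\to0$ gives (1). Formula (2) also applies to other optimizers and to nodes inside residual blocks, the two cases excluded in the conclusion of [1].

The substance lies in evaluating the angle and the leaks. As we will see, the estimate $Q_{\ell,v}=o(h)$ is not uniform in the size of the network, and the leaks can cancel almost all of the contributions.

## 3 Computing the backward-feature angle

We now take the single-input architecture of [1, Sec. 5.1], with width $m$ and $n=L-1\ge2$ hidden layers:

$$
f_1=W_1x,\qquad f_{\ell+1}=\alpha f_\ell+\beta W_{\ell+1}\phi(f_\ell)\quad(\ell<n),\qquad f_L=W_Lf_n .\tag{3}
$$

Here $\beta\in(0,1]$ and $\alpha=\sqrt{1-\beta^2}$, so $\beta=1$ is an MLP. The activation is the normalized leaky ReLU

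$$
\phi(z)=pz+q|z|,\qquad 0\le q\le p,\qquad p^2+q^2=1 .
$$

The case $q=0$ is linear. The case $p=q$ is equivalent to ReLU with weight variance $2/m$. We make two assumptions.

- **(H1)** The weights are independent centered Gaussians, with variance $1/\|x\|_2^2$ in $W_1$, $1/m$ in $W_2,\dots,W_n$, and $\sigma_L^2$ in $W_L$. The loss is linear, $\mathcal L=b_L^\top f_L$, and we set $\sigma=\sigma_L\|b_L\|_2>0$.
- **(H2)** We take one GD step with LRs $h\eta_\ell$. The *local step sizes* $\varepsilon_1=h\eta_1\sigma\|x\|_2^2$ and $\varepsilon_\ell=h\eta_\ell\beta^2m\sigma$, for $\ell\in[2:n]$, do not depend on $m$.

At large width, $h\eta_\ell\|\nabla_\ell\mathcal L\|_2^2\sim m\sigma\varepsilon_\ell$. The balanced contributions property of [1] therefore reads

- **(BC)** $\varepsilon\le\varepsilon_\ell\le K\varepsilon$ for all $\ell\in[1:n]$, for some $\varepsilon>0$ and a fixed $K\ge1$.

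As in [1], the width tends to infinity first, and these limits hold in probability. Under (BC), implicit constants depend only on $K$. Set

$$
\Lambda_\ell=\sum_{j\le\ell}\varepsilon_j,\qquad \rho_j=\frac{8p^2q^2}{\pi}\arcsin(\alpha^j).
$$

**Theorem 3.1 (Exact BFA).** *Assume (H1–2), and let $v\in[1:n]$ with $\Lambda_v>0$. As $m\to\infty$, we have $h^2\|\dot f_v\|^2_{\rm rms}\to\Lambda_v^2+\Sigma_v$ and $\tan^2\theta_v\to\Sigma_v/\Lambda_v^2$, where*

$$
\Sigma_v=\sum_{\ell=1}^{v-1}\Big[(1-\alpha^4)\Lambda_\ell^2+\beta^4\sum_{j=1}^{n-1}\alpha^{2|\ell-j|}\rho_{|\ell-j|}\,\Lambda_{\ell\wedge j}^2\Big].\tag{4}
$$

*In particular, the limiting angle has the following properties.*

1. *Under (BC), $\cos\theta_v\asymp(1+\beta^2v)^{-1/2}$.*
2. *For the ReLU MLP with equal $\varepsilon_\ell$, $\cos^2\theta_v=3v/(2v^2+1)$.*
3. *For equal $\varepsilon_\ell$ and $\beta=c/\sqrt L$, the angle $\theta_n$ converges as $L\to\infty$ to $\theta_\infty(c)$, where*

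$$
\tan^2\theta_\infty(c)=\frac{2c^2}{3}\Big[1+\frac{8p^2q^2}{\pi}\int_0^{c^2}\Big(1-\frac z{c^2}\Big)^3e^{-z}\arcsin(e^{-z/2})\,dz\Big].
$$

*For ReLU, $\cos\theta_\infty(c)\sim1/c$ as $c\to\infty$.*

Based on simulations, [1, Sec. 5.1] suggested that $\theta_\infty(c)$ exists and conjectured that $\cos\theta_\infty(c)\approx c^{-1/2}$ for large $c$. Item 3 proves the first statement and disproves the second at infinite width. The terms $j\ne\ell$ in (4) arise because a neuron of a ResNet tends to keep its sign from one layer to the next.

## 4 Quantifying a finite step

### 4.1 The finite-step law

We describe the step by three limits, whose existence is shown in Appendix A.1:

$$
M_v=\lim_{m\to\infty}\langle f_v,f'_v\rangle_m,\qquad
t_v=\lim_{m\to\infty}\tan\angle(f_v,f'_v),\qquad
A_v=\lim_{m\to\infty}\langle -b_v/\sigma,\delta f_v\rangle_m .
$$

They measure the *dilation* of the feature, its *rotation*, and its *aligned displacement*. Since $\|f_v\|_{\rm rms}\to1$ and $\|b_v/\sigma\|_{\rm rms}\to1$, they determine the left side of (2):

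$$
\|\delta f_v\|_{\rm rms}\to\Delta_v:=\sqrt{(M_v-1)^2+M_v^2t_v^2},\qquad \cos\vartheta_v\to A_v/\Delta_v .
$$

If $W_L$ is frozen, the loss decreases by $m\sigma(A_n+o(1))$. Now define

$$
\gamma=q^2\beta^2,\qquad \tau_v=\varepsilon v\sqrt{1+\beta^2v},\qquad s_v=\gamma v\,\tau_v .
$$

By Thm. 3.1, first-order theory predicts $t_v\asymp\tau_v$, $A_v\asymp\varepsilon v$ and $M_v=1$. Our main result gives the true values.

**Theorem 4.1 (Finite-step law).** *Assume (H1–2) and (BC). There is $c_0>0$, depending only on $K$, with the following property. For all $L,\beta,q,\varepsilon$ and $v\in[2:n]$ such that $\tau_v(1+s_v)^{-3/5}\le c_0$,*

$$
t_v\asymp\frac{\tau_v}{(1+s_v)^{3/5}},\qquad
\frac{A_v}{M_v}\asymp\frac{\varepsilon v}{(1+s_v)^{2/5}},\qquad
\log M_v\asymp\gamma v\,t_v^3 .\tag{5}
$$

The hypothesis only asks that the rotation given by (5) be at most a small constant. It allows $\tau_v$, $s_v$ and $M_v$ to be arbitrarily large. Within this range, first-order theory gives the right order for the rotation exactly when $s_v=O(1)$. In a deep network, this can be much more restrictive than asking that the features move little.

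The exponents come from two balances, which Appendix A.4 makes rigorous. Write $a=A/M$. Each layer adds about $\varepsilon$ to $a$ and leaks about $\gamma ta$. It also adds about $\beta^2a^2$ to $t^2$, while the nonlinearity removes about $\gamma t^3$. Equilibrium gives $t^5\asymp\beta^2\varepsilon^2/\gamma^3$, which does not depend on depth.

### 4.2 Sharp constants

Define

$$
\kappa=1-\alpha^4+\beta^4\sum_{j\in\mathbb Z}\alpha^{2|j|}\rho_{|j|},\qquad
\bar\tau=\varepsilon\sqrt{\kappa n^3/3},\qquad \bar s=\tfrac2\pi\gamma n\bar\tau .
$$

We have $\beta^2\le\kappa\le4\beta^2$.

**Theorem 4.2 (Sharp form).** *Assume (H1–2) with $\varepsilon_\ell=\varepsilon$ for all $\ell$. Consider a sequence of parameters along which $\beta^2n\to\infty$ and $\tau_n(1+s_n)^{-3/5}\to0$.*

1. *If $\bar s\to s\in[0,\infty)$, then $M_n\to1$, $A_n/(\varepsilon n)\to u(1)$ and $t_n/\bar\tau\to\sqrt{y(1)}$. Here $(u,y)$ is the unique nonnegative solution, with $u(0)=y(0)=0$, of*

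$$
\frac{du}{dz}=1-s\,u\sqrt y,\qquad \frac{dy}{dz}=3u^2-\tfrac23 s\,y^{3/2}.\tag{6}
$$

2. *If $\bar s\to\infty$, then*

$$
t_n\sim(9/2)^{1/5}\,\bar\tau\,\bar s^{-3/5},\qquad
\frac{A_n}{M_n}\sim(2/9)^{1/5}\,\varepsilon n\,\bar s^{-2/5},\qquad
\log M_n\sim\frac{2\gamma n}{3\pi}t_n^3 .
$$

For the ReLU MLP, $\kappa=2$ and $\gamma=1/2$. Hence $t_n\sim(3\pi^3\varepsilon^2)^{1/5}$ whenever $L^{-5/2}\ll\varepsilon\ll1$.

## 5 Scaling the depth of MLPs and ResNets

### 5.1 When first-order scalings survive a finite step

The FSC scaling of [1, Sec. 4] balances the contributions and makes both $\|\dot f_n\|_{\rm rms}$ and $-\dot{\mathcal L}$ of order one. By (1) and Thm. 3.1, for general $\beta$ it is

$$
m\sigma\asymp\sqrt{1+\beta^2L},\qquad \varepsilon_\ell\asymp\frac{h}{L\sqrt{1+\beta^2L}},\qquad m\eta_L\|b_L\|_2^2\asymp\frac1L .\tag{7}
$$

We take the left sides independent of $m$. This family contains the scalings of [1] for ReLU MLPs and for ResNets.

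**Proposition 5.1 (FSC with a finite step).** *Assume (H1–2) and (7). There is $h_0>0$ such that, for $0<h\le h_0$,*

$$
\Delta_n\asymp t_n\asymp\frac{h}{(1+\gamma Lh)^{3/5}},\qquad
\lim_{m\to\infty}(-\delta\mathcal L)\asymp\frac{h}{(1+\gamma Lh)^{2/5}} .
$$

*The constants, including $h_0$, depend only on those in (7).*

At a fixed step size, FSC therefore gives feature learning and loss decay of order one **if and only if $q^2\beta^2L=O(1)$**. This condition covers ResNets with $\beta=O(L^{-1/2})$ and MLPs with shaped activations, $q=O(L^{-1/2})$. It fails for the ReLU MLP, where the features move by $\Theta(L^{-3/5})$ and the loss by $\Theta(L^{-2/5})$. There is no contradiction with [1], whose statements concern derivatives at $h=0$.

### 5.2 Characterizing the remaining scalings

When the condition fails, a larger LR does not restore the rotation. The next result makes no smallness assumption on the step.

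**Proposition 5.2 (Obstruction).** *Assume (H1–2) and (BC), and consider a sequence with $\gamma L\to\infty$. If $\Delta_n=O(1)$, then $t_n=O((\gamma L)^{-1/3})$. For the ReLU MLP, $\Delta_n=\Theta(1)$ if and only if $\varepsilon=\Theta(L^{-5/6})$.*

Table 1 lists the regimes that (5) gives for the ReLU MLP. With the mean-field output scale $\sigma=1/m$ used in [2], $\varepsilon$ is the LR of the hidden layers. The rate $L^{-3/2}$ lies outside the linear regime by a factor $L$. At the rate $L^{-5/6}$, the update has order one but is asymptotically a pure dilation.

*Table 1: one GD step in a wide ReLU MLP, up to constant factors.*

| Local step size $\varepsilon$ | Rotation $t_n$ | Displacement $\Delta_n$ |
|---|---|---|
| up to $L^{-5/2}$ | $\varepsilon L^{3/2}$ | $\varepsilon L^{3/2}$ |
| $L^{-5/2}$ to $L^{-5/4}$ | $\varepsilon^{2/5}$ | $\varepsilon^{2/5}$ |
| $L^{-5/4}$ to $L^{-5/6}$ | $\varepsilon^{2/5}$ | $L\varepsilon^{6/5}$ |
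| $L^{-5/6}$ to a small constant | $\varepsilon^{2/5}$ | $\exp(\Theta(L\varepsilon^{6/5}))-1$ |

## 6 Conclusion

The feature speed formula is the first-order part of an exact balance between contributions and leaks. In the networks (3), both parts can be evaluated, and one parameter $s_v$ decides whether the leaks matter.

The identity (2) is general, but our evaluation of it concerns one input and the first step from a Gaussian initialization, with the width sent to infinity first. We do not quantify the width needed at a given depth, and we make no claim about the best LR for a full training run. Batches, several steps and joint width-depth limits remain open in the regime $q^2\beta^2L\to\infty$.

## References

[1] L. Chizat, P. Netrapalli. The Feature Speed Formula: a flexible approach to scale hyper-parameters of deep neural networks. NeurIPS 2024. arXiv:2311.18718.

[2] S. Jelassi, B. Hanin, Z. Ji, S. Reddi, S. Bhojanapalli, S. Kumar. Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810.

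[3] S. Wu et al. Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494.

[4] W. Tarnowski et al. Dynamical isometry is achieved in residual networks in a universal way for any activation function. arXiv:1809.08848.

[5] T. Hayase, R. Karakida. The spectrum of Fisher information of deep networks achieving dynamical isometry. arXiv:2006.07814.

[6] E. Zheng. Signal propagation and feature learning in ResNets. Internship report, ENS, 2024.

[7] M. Li, M. Nica, D. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. NeurIPS 2021.

[8] S. Bhandarkar, B. Hanin. Investigating the early signatures of feature learning in deep linear networks. arXiv:2610.37834.

[9] G. Yang, E. Hu. Feature learning in infinite-width neural networks. arXiv:2011.14522.

[10] B. Bordelon, C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS 2022.

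[11] B. Bordelon, L. Noci, M. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks: dynamics and scaling limit. ICLR 2024.

[12] G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: feature learning in infinite-depth neural networks. ICLR 2024.

[13] R. Zhang, S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729.

[14] L. Chizat. The hidden width of deep ResNets: tight error bounds and phase diagram. arXiv:2509.10167.

[15] L.-P. Chaintron, L. Chizat, J. Maass. ResNets of all shapes and sizes, arXiv:2603.18168; Infinite ResNets are Gaussian Mean ODEs, arXiv:2610.41514.

[16] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[17] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

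[18] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[19] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML 2019.

[20] C. Jakub, M. Nica. Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization. JMLR, 2024.

[21] D. Balduzzi et al. The shattered gradients problem. ICML 2017.

[22] G. Zhang, A. Botev, J. Martens. Deep learning without shortcuts: shaping the kernel with tailored rectifiers. ICLR 2022.

[23] M. Li, M. Nica, D. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. NeurIPS 2022.

## Appendix A. Deferred proofs

### A.1 The infinite-width recursion

Let $(G_\ell,Z_\ell,\Xi_\ell)_{\ell\in[1:n]}$ be independent standard Gaussians. Define scalar forward and backward passes by

$$
F_1=G_1,\qquad F_{\ell+1}=\alpha F_\ell+\beta G_{\ell+1},\qquad D_\ell=p+q\operatorname{sign}F_\ell,
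$$

$$
B_n=Z_n,\qquad B_\ell=\alpha B_{\ell+1}+\beta D_\ell Z_\ell .
$$

The variables $F_\ell$, $\phi(F_\ell)$, $D_\ell$ and $B_\ell$ have second moment one. Since $D_\ell^2=1+2pq\operatorname{sign}F_\ell$, the arcsine formula for Gaussian signs gives $\operatorname{Cov}(D_\ell^2,D_j^2)=\rho_{|\ell-j|}$.

Define the updated pass by $F'_1=F_1+\varepsilon_1B_1$ and

$$
F'_{\ell+1}=\alpha F'_\ell+\beta(k_\ell G_{\ell+1}+k_\ell^\perp\Xi_{\ell+1})+\big(\beta\,\mathbb E[Z_\ell\phi(F'_\ell)]+\varepsilon_{\ell+1}k_\ell\big)B_{\ell+1},\tag{8}
$$

where $k_\ell=\mathbb E[\phi(F_\ell)\phi(F'_\ell)]$ and $k_\ell^\perp=(\mathbb E\phi(F'_\ell)^2-k_\ell^2)^{1/2}$. The *linearized model* is obtained by replacing $\phi(F'_\ell)$ with $D_\ell F'_\ell$ everywhere, and $\varepsilon_{\ell+1}k_\ell$ with $\varepsilon_{\ell+1}$.

**Lemma A.1.** *Let $\hat b_\ell=-b_\ell/\sigma$. As $m\to\infty$, the Gram matrix of $(f_\ell,\hat b_\ell,f'_\ell)$ for $\langle\cdot,\cdot\rangle_m$ converges in probability to that of $(F_\ell,B_\ell,F'_\ell)$ in $L^2$. The same holds for $f_\ell+h\dot f_\ell$ in place of $f'_\ell$, with the linearized model.*

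*Proof.* For $\ell<n$, abbreviate $W=W_{\ell+1}$, $g=\phi(f_\ell)$, $g'=\phi(f'_\ell)$ and $\hat b=\hat b_{\ell+1}$. Let $\hat D=\operatorname{diag}(p+q\operatorname{sign}f_\ell)$. Then $f'_1=f_1+\varepsilon_1\hat b_1$ and

$$
\hat b_\ell=\alpha\hat b+\beta\hat DW^\top\hat b,\qquad f'_{\ell+1}=\alpha f'_\ell+\beta Wg'+\varepsilon_{\ell+1}\langle g,g'\rangle_m\hat b .
$$

The three passes query $W$ successively through $Wg$, $W^\top\hat b$ and $Wg'$. Each query vector is determined by the answers to earlier queries, to this or other matrices. Conditionally on these answers, the matrices are therefore still independent, and the unobserved orthogonal component of each has its original Gaussian law.

Let $\mathbf G_\ell,\mathbf Z_\ell,\boldsymbol\Xi_\ell$ be independent standard Gaussian vectors, and let $P_g^\perp$ be the projection orthogonal to $g$. We may realize the joint law of the passes by taking $f_1=\mathbf G_1$, $\hat b_n=\mathbf Z_n$ and

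$$
Wg=\|g\|_{\rm rms}\mathbf G_{\ell+1},\qquad
W^\top\hat b=\frac{\langle Wg,\hat b\rangle_m}{\|g\|^2_{\rm rms}}\,g+\|\hat b\|_{\rm rms}P_g^\perp\mathbf Z_\ell,
$$

$$
Wg'=\frac{\langle g,g'\rangle_m}{\|g\|_{\rm rms}^2}Wg+\frac{\langle W^\top\hat b,P_g^\perp g'\rangle_m}{\|\hat b\|^2_{\rm rms}}\,\hat b+\|P_g^\perp g'\|_{\rm rms}P^\perp_{\hat b}\boldsymbol\Xi_{\ell+1}.
$$

The inductions below show that the denominators tend to one.

For a square-integrable variable $U$ of the scalar model, let $\mathbf U$ be the vector of its $m$ iid copies built from these Gaussian vectors. Write $y\approx U$ if $\|y-\mathbf U\|_{\rm rms}\to0$ in probability. By the law of large numbers, inner products of such vectors converge to the corresponding expectations.

Since $\phi$ is Lipschitz, forward induction gives $f_\ell\approx F_\ell$. As $F_\ell$ has no atom at zero, the fraction of coordinates where $f_\ell$ and $\mathbf F_\ell$ differ in sign tends to zero. By truncating $U$, we deduce that $y\approx U$ implies $\hat Dy\approx D_\ell U$.

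We have $\mathbb E[G_{\ell+1}B_{\ell+1}]=\mathbb E[\phi(F_\ell)Z_\ell]=0$. Backward induction thus gives $W^\top\hat b\approx Z_\ell$ and $\hat b_\ell\approx B_\ell$.

Finally, suppose $f'_\ell\approx F'_\ell$. The three coefficients in $Wg'$ converge to $k_\ell$, $\mathbb E[Z_\ell\phi(F'_\ell)]$ and $k_\ell^\perp$. Also $P^\perp_{\hat b}\boldsymbol\Xi_{\ell+1}\approx\Xi_{\ell+1}$. Hence $f'_{\ell+1}\approx F'_{\ell+1}$.

Because $g=\hat Df_\ell$, the vectors $f_\ell+h\dot f_\ell$ obey the same recursion as $f'_\ell$, with $g'=\hat D(f_\ell+h\dot f_\ell)$ and with $\langle g,g\rangle_m$ as the factor of $\varepsilon_{\ell+1}$. The same induction applies. ∎

Consequently $M_\ell=\mathbb E[F_\ell F'_\ell]$ and $A_\ell=\mathbb E[B_\ell F'_\ell]$. Define

$$
R_\ell=\mathbb E(F'_\ell)^2-M_\ell^2-A_\ell^2,\qquad
\chi_\ell=\mathbb E[D_\ell(p+q\operatorname{sign}F'_\ell)],\qquad
e_\ell=\mathbb E\phi(F'_\ell)^2-\mathbb E(F'_\ell)^2 .
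$$

As $F_\ell$ and $B_\ell$ are orthonormal, $R_\ell\ge0$ and $t_\ell^2=(R_\ell+A_\ell^2)/M_\ell^2$.

**Lemma A.2.** *We have $(A_1,M_1,R_1)=(\varepsilon_1,1,0)$ and, for $\ell<n$,*

$$
\begin{aligned}
A_{\ell+1}&=A_\ell+\varepsilon_{\ell+1}k_\ell-\beta^2(1-\chi_\ell)A_\ell,\\
M_{\ell+1}&=\alpha^2M_\ell+\beta^2k_\ell,\\
R_{\ell+1}+M_{\ell+1}^2&=R_\ell+M_\ell^2+(1-\alpha^4)A_\ell^2+\beta^2e_\ell .
\end{aligned}\tag{9}
$$

*Conditionally on $(G,\Xi)$, the variable $F'_\ell$ is Gaussian. Its conditional mean $X_\ell$ is linear in $(G,\Xi)$, with $\operatorname{Cov}(F_j,X_\ell)=\alpha^{|\ell-j|}M_{\ell\wedge j}$. Its conditional variance is*

$$
V_\ell=\beta^2\sum_{j=1}^{n-1}\alpha^{2|\ell-j|}A_{\ell\wedge j}^2D_j^2+\alpha^{2(n-\ell)}A_\ell^2 .\tag{10}
$$

The first line of (9) is the limit of (2), with one contribution and one leak per layer.

*Proof.* Let $X_1=G_1$ and $X_{\ell+1}=\alpha X_\ell+\beta(k_\ell G_{\ell+1}+k_\ell^\perp\Xi_{\ell+1})$. We prove by induction the orthogonal decomposition

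$$
F'_\ell=X_\ell+A_\ell B_\ell+Y_\ell,\qquad Y_\ell=\beta\sum_{j<\ell}\alpha^{\ell-j}A_jD_jZ_j .\tag{11}
$$

It holds at $\ell=1$. If it holds at $\ell<n$, then $F'_\ell$ is affine in $Z_\ell$ with slope $\beta A_\ell D_\ell$. Gaussian integration by parts gives $\mathbb E[Z_\ell\phi(F'_\ell)]=\beta A_\ell\chi_\ell$. Substituting $B_\ell=\alpha B_{\ell+1}+\beta D_\ell Z_\ell$ into (8) then gives (11) at $\ell+1$, with the stated $A_{\ell+1}$.

The recursion for $M_\ell=\mathbb E[F_\ell X_\ell]$ and the covariance formula follow from the recursions for $F$ and $X$. Expanding $B_\ell$ in the variables $Z_j$ gives (10).

Lastly, (11) gives $R_\ell+M_\ell^2=\mathbb EX_\ell^2+\mathbb EY_\ell^2$. Moreover,

$$
\mathbb EX_{\ell+1}^2=\alpha^2\mathbb EX_\ell^2+\beta^2(R_\ell+M_\ell^2+A_\ell^2+e_\ell),\qquad
\mathbb EY_{\ell+1}^2=\alpha^2\mathbb EY_\ell^2+\alpha^2\beta^2A_\ell^2 .
$$

Add these and use $\beta^2(1+\alpha^2)=1-\alpha^4$. ∎

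From (10), we record

$$
e_\ell^\circ:=\operatorname{Cov}(D_\ell^2,V_\ell)=\beta^2\sum_{j=1}^{n-1}\alpha^{2|\ell-j|}\rho_{|\ell-j|}A^2_{\ell\wedge j},\qquad
0\le e_\ell^\circ\le\mathbb EV_\ell\le2\max_{j\le\ell}A_j^2 .\tag{12}
$$

### A.2 Proof of Theorem 3.1

The proof of Lemma A.2 applies to the linearized model, with $\chi_\ell=1$ and $e_\ell=\mathbb E[(D_\ell^2-1)(F'_\ell)^2]$. In particular $A_\ell=\Lambda_\ell$.

The symmetry $(G,\Xi)\mapsto(-G,-\Xi)$ changes the sign of $D_\ell^2-1$ and fixes $F_\ell X_\ell$ and $X_\ell^2$. Hence $k_\ell=\mathbb E[D_\ell^2F_\ell X_\ell]=M_\ell$, so $M_\ell=1$ for all $\ell$. For the same reason $e_\ell=e_\ell^\circ$. Summing the last line of (9) gives $R_v=\Sigma_v$. Since $\mathbb E(F'_v-F_v)^2=A_v^2+R_v$, the two limits follow from Lemma A.1.

For item 1, use $0\le\rho_j\le1$ and $\beta^4\sum_{j\in\mathbb Z}\alpha^{2|j|}=1-\alpha^4$. The bracket in (4) then lies between $\beta^2\Lambda_\ell^2$ and $4\beta^2\Lambda_\ell^2$, and $\Lambda_\ell\asymp\varepsilon\ell$.

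For item 2, the bracket equals $2\varepsilon^2\ell^2$. Thus $\tan^2\theta_v=(v-1)(2v-1)/(3v)$.

For item 3, $\Sigma_n/\Lambda_n^2$ is a Riemann sum with limit

$$
\frac{2c^2}3+\frac{8p^2q^2c^4}{\pi}\iint_{[0,1]^2}(x\wedge y)^2e^{-c^2|x-y|}\arcsin\big(e^{-c^2|x-y|/2}\big)\,dx\,dy .
$$

Integrating at fixed $z=c^2|x-y|$ gives the stated formula. As $c\to\infty$, the integral in that formula increases to $\int_0^12y\arcsin y\,dy=\pi/4$. So $\tan^2\theta_\infty(c)\sim\frac23(1+2p^2q^2)c^2$, which equals $c^2$ for ReLU. ∎

### A.3 One-layer estimates

The variable $F'_\ell$ is in general not Gaussian, because $V_\ell$ depends on the signs of the whole forward pass. The key point is that the resulting corrections have a favorable sign. Set $\nu_\ell^2=\mathbb EV_\ell/M_\ell^2$, so that $\nu_\ell\le t_\ell$.

**Lemma A.3.** *The sequence $(M_\ell)$ is nondecreasing. For every $\ell$,*

$$
k_\ell\ge M_\ell\ge1,\qquad e_\ell\ge0,\qquad A_\ell\ge0,\qquad 0\le1-\chi_\ell\le Cq^2 .
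$$

*If $t_\ell\le1$ then, dropping the index $\ell$,*

$$
\begin{aligned}
&\text{(a)}\quad 1-\chi\asymp q^2t, &&1-\chi=\tfrac2\pi q^2t+O\big(q^2(t^3+\nu)\big),\\
&\text{(b)}\quad k/M-1\asymp q^2t^3, &&k/M-1=\tfrac2{3\pi}q^2t^3+O\big(q^2(t^5+\nu^2t)\big),\\
&\text{(c)}\quad e=e^\circ+O(M^2\nu^2t).
\end{aligned}
$$

*All constants are absolute.*

*Proof.* We argue by induction, assuming $1=M_1\le\dots\le M_\ell$ and $A_\ell\ge0$. We have $\chi_\ell\ge0$ because $q\le p$. So once $k_\ell\ge M_\ell$ is proved, (9) gives the induction hypothesis at $\ell+1$.

Divide $F'_\ell$ and $X_\ell$ by $M_\ell$, rescale $V,k,e,e^\circ$ accordingly, and drop the index. Jointly with $(G,\Xi)$, we may write

$$
F'=X+\sqrt V N,\qquad X=F+H .
$$

Here $N$ is a standard Gaussian independent of $(G,\Xi)$, and $H\sim\mathcal N(0,t^2-\nu^2)$ is independent of $F$. By (10), both $V$ and $\nu^2$ lie in $[V_-,V_+]$, where $V_\pm=(p\pm q)^2\nu^2$.

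Let $S=\operatorname{sign}F$ and $S'=\operatorname{sign}F'$. Expanding $\phi$ and using $\mathbb E[|F|F']=0$, we get

$$
\begin{aligned}
1-\chi&=2q^2\,\mathbb P(FF'<0)-pq\,\mathbb ES',\\
k-1&=2q^2\,\mathbb E(FF')_-+pq\,\mathbb E[F|F'|],\\
e&=2pq\,\mathbb E[F'|F'|],
\end{aligned}\tag{13}
$$

where $z_-=\max(-z,0)$. Let $\psi_1(x,w)$, $\psi_2(x,w)$ and $\psi_3(x,w)$ be the expectations of $\operatorname{sign}z$, $|z|$ and $z|z|$ for $z\sim\mathcal N(x,w)$. They have the following properties:

- $\psi_1$ is odd in $x$, and nonincreasing in $w$ for $x>0$;
- $\psi_2$ is even in $x$, and nondecreasing in $w$;
- $\psi_3$ is odd in $x$, and $\partial_w\psi_3=\psi_1$.

*Step 1: signs.* We show that

$$
\mathbb ES'\le0,\qquad \mathbb E[F|F'|]\ge0,\qquad \mathbb E[F'|F'|]\ge0 .\tag{14}
$$

Let $F^\perp=F-X/\mathbb EX^2$, which is independent of $X$. By Lemma A.2 and the induction hypothesis, $0\le\operatorname{Cov}(F_j,X)\le\alpha^{|\ell-j|}$. Since $\mathbb EX^2\ge1$, it follows that $\operatorname{Cov}(F_j,F^\perp)\ge0$.

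Gaussian regression thus writes each $F_j$ as a nonnegative combination of $X$ and $F^\perp$ plus a residual. The vector of residuals is independent of $(X,F^\perp)$. Now $D_j^2$ is nondecreasing in $F_j$. Hence, given the residuals, $V=V(X,F^\perp)$ is nondecreasing in both arguments.

Suppose that $\psi$ is odd in $x$, and nondecreasing in $w$ for $x>0$. Pairing $X$ with $-X$ gives

$$
\mathbb E\psi(X,V)=\mathbb E\Big[1_{X>0}\Big(\psi\big(X,V(X,F^\perp)\big)-\psi\big(X,V(-X,F^\perp)\big)\Big)\Big]\ge0 .
$$

This applies to $-\psi_1$, $\psi_3$ and $x\psi_2$. Pairing $F^\perp$ with $-F^\perp$ similarly gives $\mathbb E[F^\perp\psi_2(X,V)]\ge0$. As $F=X/\mathbb EX^2+F^\perp$, this proves (14). By (13), $\chi\le1$, $k\ge1$ and $e\ge0$.

*Step 2: lower bounds for $0<t\le1$.* The symmetry $(G,\Xi)\mapsto(-G,-\Xi)$ fixes $(|F|,SH)$ and changes the sign of $V-\nu^2$. Given $(|F|,SH)$, the event $V\ge\nu^2$ therefore has probability at least $1/2$. Also, $SH$ has the law of $H$ and is independent of $|F|$, and $SN$ is a standard Gaussian independent of $(G,\Xi)$. So the event

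$$
t/4\le|F|\le t/2,\qquad SH\le-\sqrt{t^2-\nu^2},\qquad V\ge\nu^2,\qquad SN\le-1
$$

has probability at least $ct$. On this event $SF'\le-t/2$, hence $FF'\le-t^2/8$. By (13) and (14), $1-\chi\ge cq^2t$ and $k-1\ge cq^2t^3$.

*Step 3: comparison with a Gaussian.* Let $\bar F=X+\nu N$. The pair $(F,\bar F)$ has the law of $(F,F+tN)$.

For (a), we have $|\psi_1(x,V)-\psi_1(x,\nu^2)|\le\omega(x)$, where $\omega(x)=|\psi_1(x,V_-)-\psi_1(x,V_+)|$. This function satisfies

$$
\int_{\mathbb R}\omega=2\,\mathbb E|N|\,\big(\sqrt{V_+}-\sqrt{V_-}\big)\le4q\nu,\qquad \sup\omega\le Cq .
$$

The second bound is trivial for $q>1/2$. For $q\le1/2$, it follows from $|w\,\partial_w\psi_1|\le1$ and $\log\frac{p+q}{p-q}\le Cq$. It gives $|\mathbb ES'|\le Cq$, and hence $1-\chi\le Cq^2$ for all $t$.

The density of $X$ is at most one. By the first bound, replacing $F'$ with $\bar F$ changes $\mathbb ES'$ and $\mathbb E[SS']$ by at most $4q\nu$. Since $\mathbb P(F\bar F<0)=\frac1\pi\arctan t$, we get $1-\chi=\frac2\pi q^2\arctan t+O(q^2\nu)$. With $\nu\le t$ and Step 2, this proves (a).

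For (b), the standard formula for the absolute moment of a Gaussian pair gives

$$
\Gamma(z):=\mathbb E|F(F+\sqrt zN)|=1+\tfrac2\pi(\sqrt z-\arctan\sqrt z),\qquad 0\le\frac{d\Gamma}{dz}\le\frac{\sqrt z}\pi .
$$

Thus $\bar k:=\mathbb E[\phi(F)\phi(\bar F)]=p^2+q^2\Gamma(t^2)=1+\frac2\pi q^2(t-\arctan t)$. Moreover,

$$
k-\bar k=q\,\mathbb E\big[\phi(F)\big(\psi_2(X,V)-\psi_2(X,\nu^2)\big)\big].
$$

Using $|\phi(F)|\le\sqrt2|F|$, the monotonicity of $\psi_2$, and $V_+-V_-=4pq\nu^2$, we obtain

$$
|k-\bar k|\le\sqrt2\,q\,\big[\Gamma(t^2-\nu^2+V_+)-\Gamma(t^2-\nu^2+V_-)\big]\le Cq^2\nu^2t .
$$

With Step 2, this proves (b).

For (c), we have $\mathbb E\psi_3(X,\nu^2)=0$ and $e^\circ=2pq\,\mathbb E[S(V-\nu^2)]$. Hence

$$
e-e^\circ=2pq\,\mathbb E\int_{\nu^2}^{V}\big(\psi_1(X,w)-S\big)\,dw .
$$

The interval has length at most $\nu^2$. On it, the integrand is bounded in absolute value by $2\,\mathbb P(|F|\le|H|+\sqrt2\nu|N|\mid G,\Xi)$. The expectation of this bound is $O(t)$, because $F$ is independent of $(H,N)$. ∎

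### A.4 Proof of Theorem 4.1

Put $a_\ell=A_\ell/M_\ell$, $r_\ell=R_\ell/M_\ell^2$ and $\mu_\ell=M_{\ell+1}/M_\ell=1+\beta^2(k_\ell/M_\ell-1)$. Then $t_\ell^2=r_\ell+a_\ell^2$, and (9) becomes

$$
\begin{aligned}
a_{\ell+1}-a_\ell&=\mu_\ell^{-1}\Big[\varepsilon_{\ell+1}k_\ell/M_\ell-\big(\beta^2(1-\chi_\ell)+\mu_\ell-1\big)a_\ell\Big],\\
r_{\ell+1}-r_\ell&=\mu_\ell^{-2}\Big[(1-\alpha^4)a_\ell^2+\beta^2e_\ell/M_\ell^2\Big]-(1-\mu_\ell^{-2})(1+r_\ell).
\end{aligned}\tag{15}
$$

Whenever $t_\ell\le1$, Lemma A.3 and (12) give $\mu_\ell-1\asymp\gamma t_\ell^3$ and

$$
\begin{aligned}
c\varepsilon-C\gamma t_\ell a_\ell&\le a_{\ell+1}-a_\ell\le C\varepsilon-c\gamma t_\ell a_\ell,\\
c\beta^2a_\ell^2-C\gamma t_\ell^3&\le r_{\ell+1}-r_\ell\le C\beta^2\max_{j\le\ell}a_j^2-c\gamma t_\ell^3 .
\end{aligned}\tag{16}
$$

We will choose a small $\zeta\in(0,1)$, then a large $J$, then a small $c_0$, each depending only on $K$.

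*Step 1: the crossover depth.* Let $\tau(z)=\varepsilon z\sqrt{1+\beta^2z}$ for real $z>0$. Define $\ell_*$ by $\gamma\ell_*\tau(\ell_*)=1$, with $\ell_*=\infty$ if $q=0$. We claim that

$$
v\wedge\ell_*\asymp v(1+s_v)^{-2/5},\qquad \tau(v\wedge\ell_*)\asymp\tau_v(1+s_v)^{-3/5}.\tag{17}
$$

If $s_v\le1$, then $v\le\ell_*$ and this is clear. If $s_v>1$, the hypothesis gives $\varepsilon^2\beta^2/\gamma^3\le\tau_v^5s_v^{-3}\le(2c_0)^5$. This forces $\beta^2\ell_*\ge1$, since otherwise

$$
1=\gamma^2\varepsilon^2\ell_*^4(1+\beta^2\ell_*)\le2\gamma^2\varepsilon^2\beta^{-8}\le2(2c_0)^5<1 .
$$

So $\tau(z)\asymp\varepsilon\beta z^{3/2}$ for $z\ge\ell_*$, and $s_v\asymp(v/\ell_*)^{5/2}$. This proves (17).

The first two estimates in (5) will therefore follow from

$$
a_\ell\asymp\varepsilon(\ell\wedge\ell_*),\qquad t_\ell\asymp\tau(\ell\wedge\ell_*)\qquad(\ell\le v).\tag{18}
$$

*Step 2: before the crossover.* Let $\ell_0=v\wedge\lfloor\zeta\ell_*\rfloor$. For $\ell\le\ell_0$, we have $\tau(\ell)\le Cc_0$ and $\gamma\ell\tau(\ell)\le\zeta$. Starting from $a_1=\varepsilon_1$ and $r_1=0$, the upper bounds in (16) give by induction

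$$
a_\ell\le C\varepsilon\ell,\qquad r_\ell\le C\beta^2\varepsilon^2\ell^3,\qquad t_\ell\le C\tau(\ell)\le1 .
$$

Hence $a_{\ell+1}-a_\ell\ge\varepsilon(c-C\zeta)$, and $a_\ell\asymp\varepsilon\ell$ for small $\zeta$. Next,

$$
\gamma\tau(\ell)^3=\beta^2\varepsilon^2\ell^2\big(q^2\tau(\ell)+\gamma\ell\tau(\ell)\big)\le\beta^2\varepsilon^2\ell^2(Cc_0+\zeta).
$$

So $r_{\ell+1}-r_\ell\ge c\beta^2\varepsilon^2\ell^2$ for small $\zeta$ and $c_0$. Thus $r_\ell\asymp\beta^2\varepsilon^2\ell^3$ for $2\le\ell\le\ell_0$, and (18) holds up to $\ell_0$.

*Step 3: after the crossover.* Suppose $\ell_0<v$, so that $v>\zeta\ell_*$. Then $t_*:=\tau(\ell_*)\le C\zeta^{-3/2}c_0$ and $\ell_*\ge\beta^2\ell_*\ge1/t_*$. By decreasing $c_0$, we can make $t_*$ as small and $\beta^2\ell_*$ as large as we wish. In particular $\ell_0\ge2$ and $\ell_0\asymp\ell_*$.

Set $u_\ell=a_\ell/(\varepsilon\ell_*)$ and $y_\ell=r_\ell/t_*^2$. By Step 2, for large $J$ we have $u_j\le J^6$ for all $j\le\ell_0$, and $(u_{\ell_0},y_{\ell_0})$ lies in the box

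$$
\mathcal B=[J^{-6},J^6]\times[J^{-10},J^{10}].
$$

Suppose that the sequence stays in $\mathcal B$ from $\ell_0$ to some $\ell<v$. For small $c_0$,

$$
t_\ell^2/t_*^2=y_\ell+u_\ell^2/(1+\beta^2\ell_*)\in[y_\ell,2y_\ell],
$$

and $t_\ell\le1$. So (16) gives, with constants independent of $J$,

$$
\begin{aligned}
c-Cu_\ell\sqrt{y_\ell}&\le\ell_*(u_{\ell+1}-u_\ell)\le C-cu_\ell\sqrt{y_\ell},\\
cJ^{-12}-Cy_\ell^{3/2}&\le\ell_*(y_{\ell+1}-y_\ell)\le CJ^{12}-cy_\ell^{3/2}.
\end{aligned}
$$

For large $J$, the increments point inward near each side of $\mathcal B$:

- if $u_\ell\ge J^6/2$, then $u_\ell\sqrt{y_\ell}\ge J/2$ and $u$ decreases;
- if $u_\ell\le2J^{-6}$, then $u_\ell\sqrt{y_\ell}\le2/J$ and $u$ increases;
- if $y_\ell\ge J^{10}/4$, then $y_\ell^{3/2}\ge J^{15}/8$ and $y$ decreases;
- if $y_\ell\le4J^{-10}$, then $y_\ell^{3/2}\le8J^{-15}$ and $y$ increases.

Each increment has size at most $CJ^{15}/\ell_*$, which is below $J^{-10}$ for small $c_0$. No step can therefore jump over one of these boundary strips. The sequence stays in $\mathcal B$ up to $v$, which proves (18).

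*Step 4: the dilation.* We have

$$
\log M_v=\sum_{\ell<v}\log\mu_\ell\asymp\gamma\sum_{\ell<v}\tau(\ell\wedge\ell_*)^3\asymp\gamma v\,t_v^3 .
$$

The last estimate holds because $\tau(\ell\wedge\ell_*)$ is nondecreasing, and is comparable to $\tau(v\wedge\ell_*)$ for $v/2\le\ell<v$. ∎

### A.5 Proof of Theorem 4.2

Let $\lambda=n$ in case 1 and $\lambda=n\bar s^{-2/5}$ in case 2. Set $T=\varepsilon\sqrt{\kappa\lambda^3/3}$. Then $\frac2\pi\gamma\lambda T\to s$, where we put $s=1$ in case 2.

Since $\bar s\asymp s_n$, (17) gives $\lambda\asymp n\wedge\ell_*$ and $T\to0$. The constants may now depend on $s$. We also have $\beta^2\lambda\to\infty$. This is assumed in case 1, and follows from $\beta^2\ell_*\ge1/\tau(\ell_*)$ in case 2. In particular $\varepsilon\lambda=o(T)$.

Rescale by $u_\ell=a_\ell/(\varepsilon\lambda)$ and $y_\ell=r_\ell/T^2$. By (18), these sequences are bounded. By (12), uniformly in $\ell$,

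$$
\nu_\ell=O(\varepsilon\lambda)=o(T),\qquad t_\ell=T\big(\sqrt{y_\ell}+o(1)\big).
$$

We next simplify $e^\circ_\ell$. By (9) and Lemma A.3, $|A_{j+1}-A_j|\le C\varepsilon M_j$. Hence $|A_\ell^2-A_j^2|/M_\ell^2\le C\varepsilon^2\lambda(\ell-j)$ for $j\le\ell$. Since $\beta^4\sum_{i\ge1}i\alpha^{2i}\le1$, replacing $A_{\ell\wedge j}$ with $A_\ell$ changes $\beta^2e_\ell^\circ/M_\ell^2$ by $O(\varepsilon^2\lambda)=o(\kappa\varepsilon^2\lambda^2)$. Extending the sum in (12) to $j\in\mathbb Z$ and using Lemma A.3(c), we get

$$
(1-\alpha^4)a_\ell^2+\beta^2e_\ell/M_\ell^2=\kappa\varepsilon^2\lambda^2\Big[u_\ell^2+o(1)+O\big(\alpha^{2\ell}+\alpha^{2(n-\ell)}\big)\Big].
$$

Insert this and the expansions of Lemma A.3(a,b) into (15). Uniformly in $\ell<n$,

$$
\begin{aligned}
\lambda(u_{\ell+1}-u_\ell)&=1-s\,u_\ell\sqrt{y_\ell}+o(1),\\
\lambda(y_{\ell+1}-y_\ell)&=3u_\ell^2-\tfrac23s\,y_\ell^{3/2}+o(1)+O\big(\alpha^{2\ell}+\alpha^{2(n-\ell)}\big).
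\end{aligned}
$$

The last error contributes $O(1/(\beta^2\lambda))=o(1)$ in total. The linear interpolations with mesh $1/\lambda$ are bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem they have locally uniform subsequential limits, and every such limit solves (6).

*Case 1.* Any nonnegative solution starting at the origin satisfies $u\le z$ and $y\le z^3$. Inserting these bounds into (6) gives $u\sim z$ and $y\sim z^3$ as $z\to0$. Both functions stay positive for $z>0$, since neither can reach zero with a nonpositive derivative. The distance $d$ between two solutions therefore satisfies

$$
d(z)\le C\int_0^z x^{-1/2}d(x)\,dx\qquad(0\le z\le1),
$$

and vanishes by Grönwall's lemma. So the limit is unique. Finally, (5) gives $\log M_n=O(\gamma nT^3)=o(1)$.

*Case 2.* Fix $x\in(0,1]$ and place the origin of time at layer $\lfloor xn\rfloor$. Since $n/\lambda\to\infty$, every limit solves (6) with $s=1$ on $(-\infty,0]$. By (18), it stays in a compact subset of $(0,\infty)^2$. Let $u_+,y_+$ be the suprema of its coordinates and $u_-,y_-$ their infima. Then

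$$
y_+^{-1/2}\le u_-\le u_+\le y_-^{-1/2},\qquad \tfrac92u_-^2\le y_-^{3/2}\le y_+^{3/2}\le\tfrac92u_+^2 .
$$

Indeed, suppose $u>y_-^{-1/2}$ at some time. Then $du/dz\le1-u\sqrt{y_-}<0$, so $u$ grows at least linearly backward in time, contradicting boundedness. The other three outer inequalities follow in the same way.

Thus $u_+/u_-\le(y_+/y_-)^{1/2}\le(u_+/u_-)^{2/3}$. The solution is therefore constant, with $\sqrt y=1/u=(9/2)^{1/5}$. Taking $x=1$ gives the first two claims. For the third, Lemma A.3(b) gives

$$
\log M_n=\frac{2\gamma}{3\pi}\sum_{\ell<n}t_\ell^3+o(\gamma nT^3),
$$

and we conclude by bounded convergence in $x$. ∎

### A.6 Proofs for Section 5

*Proof of Proposition 5.1.* Under (7), $\tau_n\asymp h$ and $s_n\asymp\gamma Lh$. So Thm. 4.1 applies for small $h_0$ and gives the estimate of $t_n$. It also gives

$$
\log M_n\le C\,t_n\,h\,\frac{\gamma Lh}{(1+\gamma Lh)^{6/5}}\le Ch\,t_n .
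$$

Hence $M_n\asymp1$ and $\Delta_n\asymp t_n$.

Since the loss is linear, we have exactly

$$
-\delta\mathcal L=-b_n^\top\delta f_n+h\eta_L\|b_L\|_2^2\,f_n^\top f'_n .
$$

The first term converges to $m\sigma A_n\asymp h(1+\gamma Lh)^{-2/5}$. The second converges to a positive quantity of order $h/L$, which is at most a constant times the first. ∎

*Proof of Proposition 5.2.* If $\Delta_n=O(1)$, then $R_n+M_n^2=O(1)$. Since $e_\ell\ge0$, the last line of (9) gives $\beta^2\sum_{\ell<n}A_\ell^2\le C$. Hence $\sum_{\ell<n}A_\ell\le C\sqrt n/\beta$, and some integer $v\in[n/2,n)$ satisfies $A_v\le C/(\beta\sqrt n)$.

Sum the first line of (9) up to $v$, using $k_\ell\ge1$ and $1-\chi_\ell\le Cq^2$:

$$
\varepsilon n/2\le A_v+C\gamma\sum_{\ell<n}A_\ell\le\frac{C(1+\gamma n)}{\beta\sqrt n}.
$$

As $\beta^2n\ge\gamma n\to\infty$, this gives $\tau_n\le C\gamma n$. Consequently,

$$
\tau_n(1+s_n)^{-3/5}\le\tau_n^{2/5}(\gamma n)^{-3/5}\to0 .
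$$

So Thm. 4.1 applies, and $\gamma n\,t_n^3\asymp\log M_n=O(1)$. This is the first claim.

For the ReLU MLP, (5) reads $t_n\asymp\min(\varepsilon L^{3/2},\varepsilon^{2/5})$ and $\log M_n\asymp Lt_n^3$. If $\Delta_n=\Theta(1)$, the argument above shows that these estimates apply and that $t_n\to0$. Thus $\log M_n=\Theta(1)$, so $t_n=\Theta(L^{-1/3})$ and $\varepsilon=\Theta(L^{-5/6})$. Conversely, for such $\varepsilon$, Thm. 4.1 applies and gives $t_n\to0$ and $\log M_n=\Theta(1)$. Hence $\Delta_n=\Theta(1)$. ∎
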